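# A SHORT CONVERGENCE PROOF FOR NONMONOTONE SPECTRAL PROJECTED GRADIENT METHODS ON CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral projected gradient methods SPG1 and SPG2 of Birgin, Martínez, and Raydan are studied for a continuously differentiable function on a closed convex subset of $\mathbb{R}^n$. One short argument shows that both methods are well defined and that all their accumulation points are stationary. The hypotheses are the original ones: no bounded level set, lower bound, uniform continuity, or Lipschitz gradient is assumed. Near a nonstationary point the accepted steps are bounded away from zero, and each such step lowers the reference value of the line search by a fixed amount within one memory length. The only tools are the variational inequality of the projection, the mean value theorem, and continuity.

**Key words.** projected gradients, nonmonotone line search, spectral gradient method, global convergence

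**AMS subject classifications.** 65K05, 90C30

## 1. Introduction.

This note concerns the global convergence of the two spectral projected gradient methods of Birgin, Martínez, and Raydan [3]. Both use the steplength of Barzilai and Borwein [1] and the line search of Grippo, Lampariello, and Lucidi [7], in which a trial value is compared with the largest of the last $M$ function values. SPG1 backtracks along the projection arc, and SPG2 along a segment. Theorems 2.3 and 2.4 of [3] state that, for a continuously differentiable function on a closed convex set, the methods are well defined and their accumulation points are stationary.

In [3] the methods have separate proofs, each divided into two cases according to whether the steplengths approach zero. The proof for SPG1 also imports two results on the projection arc from [2, 6]. The second case of both proofs needs a further argument: a bound that holds near the accumulation point is applied at the iterate preceding the one that attains the maximum, and that iterate is not shown to be near the accumulation point.

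The usual way to handle the maximum is the backward induction of [7], which requires extra hypotheses. A bounded level set is assumed in [4, 11], and uniform continuity of the objective on a level set in [9, 10]. Jia and Wang [8] localize the induction for proximal gradient methods, assuming a locally Lipschitz gradient and an objective that is bounded below.

The closest work is that of Olikier and Waldspurger [13, Theorem 1.2], who need none of these hypotheses. They treat the search along the projection arc, with a fixed reduction factor, on an arbitrary closed set. For convex sets this gives the theorem for SPG1 with $\sigma_1=\sigma_2$; the search of SPG2 is not considered there. They first analyze the line search by means of tangent vectors and estimates of the distance to the set. They then handle the maximum by extracting subsequences along which the successors of the iterates converge, and by passing to the limit in the relations that define the iteration.

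We take two ideas from [13]. The first is the plan of showing that steps are long near a nonstationary point and that such steps cannot recur. The second is the observation that a fixed number of successors of a bounded set of iterates remain bounded. We carry out each half of the plan by a direct estimate.

For the line search, one projection inequality, uniform in the steplength, gives termination and a lower bound on the step for both methods at once. For the maximum, we argue forward in time. A long step lands well below the reference value because of the acceptance test, and a short step cannot climb far. Hence an iterate that is well below the reference value has a successor with the same property.

Comparing reference values $M$ iterations apart is a known device; see Dai [5] and [4]. Our Lemma 2.3 is a counterpart, for merely continuous gradients, of [8, Proposition 5.1], where the acceptance test is combined with the descent lemma.

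Section 2 states the algorithms and contains the whole proof, which uses no result from the papers above. Section 3 compares it with the earlier proofs and extends it to norm accumulation points in Hilbert space.

## 2. The algorithms and their convergence.

Let $\Omega\subset\mathbb{R}^n$ be nonempty, closed, and convex, and let $f$ have continuous partial derivatives on an open set containing $\Omega$. The problem is to minimize $f$ over $\Omega$. Write $g=\nabla f$, and let $\|\cdot\|$ be the Euclidean norm. A point $x\in\Omega$ is *stationary* if
$$\langle g(x),y-x\rangle\ge0\quad\text{for all } y\in\Omega .$$
The orthogonal projection $P$ onto $\Omega$ has the standard characterization: for $u\in\mathbb{R}^n$ and $p\in\Omega$,
$$p=P(u)\quad\Longleftrightarrow\quad\langle u-p,\,y-p\rangle\le0\ \text{ for all } y\in\Omega. \tag{1}$$

The parameters are an integer $M\ge1$ and numbers $0<\alpha_{\min}<\alpha_{\max}$, $0<\gamma<1$, and $0<\sigma_1<\sigma_2<1$. The initial data are $x_0\in\Omega$ and $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$. The *reference value* at iteration $k$ is
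$$R_k=\max_{0\le j\le\min\{k,M-1\}}f(x_{k-j}).$$
Iteration $k$ of each method of [3] is as follows.

**Algorithm 2.1 (SPG1).**

*Step 1.* Stop if $P(x_k-g(x_k))=x_k$.

*Step 2.* Starting with $\lambda=\alpha_k$, form $x_+=P(x_k-\lambda g(x_k))$ and test whether
$$f(x_+)\le R_k+\gamma\langle g(x_k),x_+-x_k\rangle. \tag{2}$$
As long as the test fails, replace $\lambda$ by any number in $[\sigma_1\lambda,\sigma_2\lambda]$ and try again. The first point that passes is $x_{k+1}$.

*Step 3.* Put $s_k=x_{k+1}-x_k$ and $b_k=\langle s_k,g(x_{k+1})-g(x_k)\rangle$. Let $\alpha_{k+1}$ be $\alpha_{\max}$ if $b_k\le0$, and the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to $\|s_k\|^2/b_k$ otherwise.

**Algorithm 2.2 (SPG2).** Proceed as in Algorithm 2.1, but start Step 2 with $\lambda=1$ and use the trial points
$$x_+=x_k+\lambda\,[P(x_k-\alpha_kg(x_k))-x_k].$$

By (1), the test in Step 1 holds exactly when $x_k$ is stationary. From Step 3 we need only that $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$.

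To treat the two searches together, we use the gradient mapping (see [12])
$$v_t(x)=\frac{x-P(x-tg(x))}{t},\qquad x\in\Omega,\ t>0 .$$
Every trial point of either method has the form
$$x_+=x_k-\tau v,\qquad v=v_t(x_k),\qquad 0<\tau\le t\le\alpha_{\max}. \tag{3}$$
Indeed, take $\tau=t=\lambda$ for SPG1, and $t=\alpha_k$, $\tau=\lambda\alpha_k$ for SPG2. The point $x_+$ is feasible, since it lies between $x_k$ and $P(x_k-tg(x_k))$. In both methods the first trial has $\tau=\alpha_k$, and each rejection multiplies $\tau$ by a factor in $[\sigma_1,\sigma_2]$. From now on we do not distinguish between the methods.

**Lemma 2.1.** *Let $x,y\in\Omega$, $0<t\le\alpha_{\max}$, and $v=v_t(x)$. Then*

(i) $\|v\|^2\le\langle g(x),v\rangle$, *and hence* $\|v\|\le\|g(x)\|$;

(ii) $\langle g(x),x-y\rangle\le\big(\|x-y\|+\alpha_{\max}\|g(x)\|\big)\,\|v\|$.

*Proof.* With $u=x-tg(x)$ and $p=x-tv$, inequality (1) becomes
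$$\langle g(x),x-y\rangle\le\langle v,x-y\rangle+t\big(\langle g(x),v\rangle-\|v\|^2\big).$$
For (i), take $y=x$. For (ii), drop $-\|v\|^2$ and apply the Cauchy–Schwarz inequality. □

By (2), (3), and Lemma 2.1(i), every accepted step satisfies
$$\|s_k\|\le\alpha_{\max}\|g(x_k)\|\qquad\text{and}\qquad f(x_{k+1})\le R_k-c\|s_k\|^2,\quad c=\gamma/\alpha_{\max}. \tag{4}$$
In particular, $R_{k+1}\le\max\{R_k,f(x_{k+1})\}=R_k$, so the reference values are nonincreasing.

The next lemma says that steps are long near a nonstationary point.

**Lemma 2.2.** *If $z\in\Omega$ is not stationary, there are $r,\delta>0$ such that, whenever $\|x_k-z\|\le r$, Step 2 terminates and $\|s_k\|\ge\delta$.*

*Proof.* Choose $y\in\Omega$ with $\langle g(z),z-y\rangle>0$. By Lemma 2.1 and the continuity of $g$, there are $\mu,G>0$ such that
$$\mu\le\|v_t(x)\|\le G$$
for all $x\in\Omega$ near $z$ and all $t\in(0,\alpha_{\max}]$. Take $r>0$ so small that these bounds, and also $\|g(u)-g(x)\|\le(1-\gamma)\mu$, hold for all $x,u\in\Omega$ within distance $2r$ of $z$.

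Let $\|x_k-z\|\le r$, and consider a trial point (3) with $\tau\le r/G$. The segment from $x_k$ to $x_+$ lies in $\Omega$, within distance $2r$ of $z$. By the mean value theorem, for some $u$ on this segment,
$$f(x_+)-f(x_k)=-\tau\langle g(u),v\rangle\le-\tau\langle g(x_k),v\rangle+\tau(1-\gamma)\mu\|v\|\le-\gamma\tau\langle g(x_k),v\rangle ,$$
where the last inequality uses $\mu\|v\|\le\|v\|^2\le\langle g(x_k),v\rangle$. Since $f(x_k)\le R_k$, the point passes (2).

Thus only trials with $\tau>r/G$ can be rejected, and Step 2 terminates because $\sigma_2<1$. The accepted $\tau$ is either $\alpha_k$ or at least $\sigma_1$ times a rejected value. Therefore
$$\|s_k\|=\tau\|v\|\ge\delta:=\mu\min\{\alpha_{\min},\,\sigma_1r/G\}.\qquad\square$$

We now show that a long step lowers the reference value within $M$ iterations.

**Lemma 2.3.** *Suppose that the sequence $\{x_k\}$ is infinite. For every compact $D\subset\Omega$ and every $\delta>0$ there is $\varepsilon>0$ such that*
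$$x_k\in D\ \text{ and }\ \|s_k\|\ge\delta\quad\Longrightarrow\quad R_{k+M}\le R_k-\varepsilon .$$

*Proof.* The gradient is bounded on bounded subsets of the closed set $\Omega$. Applying the first inequality in (4) $M$ times, we find a closed ball $B$, independent of $k$, that contains $x_k,\dots,x_{k+M}$ whenever $x_k\in D$. Let $L>0$ bound $\|g\|$ on the convex set $B\cap\Omega$.

Let $x_k\in D$ and $\|s_k\|\ge\delta$. For $k\le i<k+M$, the mean value theorem, (4), and $R_i\le R_k$ give
$$f(x_{i+1})\le\min\big\{\,f(x_i)+L\|s_i\|,\ \ R_k-c\|s_i\|^2\,\big\}. \tag{5}$$
Define positive numbers, independent of $k$, by
$$\varepsilon_1=c\delta^2,\qquad\varepsilon_{j+1}=\min\Big\{\frac{\varepsilon_j}{2},\ c\Big(\frac{\varepsilon_j}{2L}\Big)^2\Big\}.$$
We claim that $f(x_{k+j})\le R_k-\varepsilon_j$ for $j=1,\dots,M$. For $j=1$ this follows from the second bound in (5). To pass from $j$ to $j+1$, apply (5) with $i=k+j$, using the first bound if $\|s_i\|\le\varepsilon_j/(2L)$ and the second bound otherwise. Since the $\varepsilon_j$ decrease,
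$$R_{k+M}=\max_{1\le j\le M}f(x_{k+j})\le R_k-\varepsilon_M .\qquad\square$$

The following result comprises Theorems 2.3 and 2.4 of [3].

**Theorem 2.4.** *Let $\Omega\subset\mathbb{R}^n$ be nonempty, closed, and convex, and let $f$ be continuously differentiable on an open set containing $\Omega$. Then SPG1 and SPG2 are well defined. Each of them either stops at a stationary point or generates an infinite sequence all of whose accumulation points are stationary.*

*Proof.* If $x_k$ is stationary, the method stops in Step 1. Otherwise Step 2 terminates, by Lemma 2.2 with $z=x_k$.

Let a subsequence $\{x_k\}_{k\in K}$ converge to $\bar x$, which belongs to $\Omega$. The sequence $\{R_k\}$ is nonincreasing and $R_k\ge f(x_k)$, so its limit is at least $f(\bar x)$. Hence $R_k-R_{k+M}\to0$.

If $\bar x$ were not stationary, Lemma 2.2 would give $\|s_k\|\ge\delta>0$ for all large $k\in K$. Lemma 2.3, with $D=\{\bar x\}\cup\{x_k:k\in K\}$, would then give $R_k-R_{k+M}\ge\varepsilon>0$ for these $k$, a contradiction. □

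## 3. Final remarks.

Compared with [3], one proof serves both methods, and there is no division into vanishing and nonvanishing steplengths. The two imported facts about the projection arc, namely the monotonicity of $t\mapsto\|v_t(x)\|$ and the existence of an Armijo step, are no longer needed. Lemma 2.1(ii) makes the first unnecessary, and Lemma 2.2 proves the termination of the search along with the bound on the step. Lemma 2.3 supplies the fixed decrease that the second case in [3] calls for.

Compared with [7, 8, 9, 11], we never track the index at which the maximum is attained, and there is no backward induction on limits. Compared with [13], we use no tangent vectors, extract no further subsequences, and take no limits of successors or of projections. Part of this saving comes from convexity, and our proof does not recover the results of [13] for nonconvex sets.

Finite dimension was used only to find the constant $L$ in Lemma 2.3, and it can be avoided there. Let $\Omega$ be a nonempty closed convex subset of a real Hilbert space, and let $f$ be continuously Fréchet differentiable on an open set containing $\Omega$. Put $D_0=D$, and let $D_{j+1}$ be the image of $D_j\times[0,1]\times[0,\alpha_{\max}]$ under the continuous map
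$$(x,\theta,t)\mapsto x+\theta\,[P(x-tg(x))-x].$$
These are increasing compact subsets of $\Omega$. If $x_k\in D$, then by (3) the set $D_{j+1}$ contains the segment from $x_{k+j}$ to $x_{k+j+1}$. So (5) holds when $L$ is any positive bound for $\|g\|$ on $D_M$. The rest of section 2 is unchanged, and Theorem 2.4 holds in this setting for accumulation points in the norm topology.

As in [3], the theorem does not assert that accumulation points exist. In $\mathbb{R}^n$, an infinite sequence of iterates has one if the level set $\{x\in\Omega:f(x)\le f(x_0)\}$ is bounded, because $f(x_k)\le R_k\le R_0=f(x_0)$. The constant $\varepsilon_M$ can be doubly exponentially small in $M$, so the argument is not meant to give a practical rate of convergence.
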